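\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Truthful equilibrium seeking\\ in nonmonotone quadratic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quadratic generalized Nash equilibrium problems with public interactions, where the own cost of each agent is private and may be any strictly convex quadratic. A coordinator can use arbitrary payments to make honest feedback optimal. For symmetric interactions, we prove that every deterministic truthful scheme that always returns a variational equilibrium must return the \emph{global} minimizer of the potential, for almost every cost profile. For scalar decisions in a box, we determine when such a scheme exists: exactly when each strongly connected block of the interaction matrix is symmetric up to positive weights or is a $P_0$-matrix. Finally, approximate equilibria of symmetric games on a box are easy to compute with honest agents, but no fully polynomial randomized scheme computes them while being approximately truthful, unless $\mathsf{NP}=\mathsf{RP}$. One does exist if truthfulness is only required on average over known, independent, finitely supported priors.
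\end{abstract}

\section{Introduction}
In demand-side management, traffic routing and similar applications, a coordinator wants selfish agents to settle at an equilibrium without knowing their costs. Fabiani, Simonetto and Goulart \cite{FSG21,FSG22} proposed a way to do so in nonmonotone generalized Nash equilibrium problems (GNEPs) with symmetric interactions. Their coordinator learns from the agents' feedback and issues personalized quadratic incentives. Its target is the set $\Theta$ of minimizers of an unknown potential, while the convergence analysis concerns the larger set $\Theta^{\mathrm{s}}$ of stationary points.

That analysis takes the feedback to be honest. A selfish agent, however, can behave throughout as if it had a different cost. In a nonmonotone game it may thereby change \emph{which} equilibrium is reached. We ask which equilibrium seeking schemes can be protected against this by payments, that is, made \emph{truthful}. We take the interactions to be public and the agents' own costs to be private strictly convex quadratics (\S\ref{sec:setup}--\ref{sec:mech}), and prove four results (\S\ref{sec:main}).

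\begin{enumerate}
\item[i)] \emph{Only $\Theta$ can be reached truthfully.} With symmetric interactions, a deterministic truthful scheme that returns a point of $\Theta^{\mathrm{s}}$ for all own costs returns the global minimizer for almost all of them (Theorem~\ref{th:rigid}).
\item[ii)] \emph{Symmetry is necessary.} For scalar decisions in a box and arbitrary interactions, a deterministic truthful equilibrium scheme exists if and only if each strongly connected block of the interaction matrix is symmetric up to positive weights, or is $P_0$. In the latter case the block never has more than one equilibrium to choose from (Theorem~\ref{th:dich}).
\item[iii)] \emph{Truthfulness makes an easy problem hard.} With symmetric interactions, polynomially many incentive rounds give an $\varepsilon$-equilibrium. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized scheme running in fully polynomial time does so while being $\varepsilon$-truthful in expectation, even for scalar decisions in a box (Theorem~\ref{th:hard}).
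\item[iv)] \emph{A prior removes this obstacle.} With symmetric interactions and known, independent, finitely supported priors, an $\varepsilon$-Bayesian truthful scheme finds an $\varepsilon$-equilibrium with polynomial effort (Theorem~\ref{th:bayes}).
\end{enumerate}
Two small examples illustrate i) and ii) in \S\ref{sec:ex}.

The optimizer of the potential was proposed as an equilibrium refinement in \cite{MS96}. It has been justified by noisy dynamics \cite{Blume}, perfect foresight \cite{HS99} and robustness to incomplete information \cite{Ui}. Result i) derives it from incentive compatibility. That the optimizer \emph{can} be implemented follows from the payments of Groves \cite{Groves}, which also underlie faithful distributed optimization \cite{TFL}; our contribution is the converse. Its closest relatives are Roberts' theorem \cite{Roberts} and its treatment through potentials in \cite{JMM}. Roberts requires unrestricted valuations over a finite set of outcomes, whereas here the private cost of an agent depends only on its own decision and may have just two parameters. A necessity result in the spirit of ii), for the existence of equilibria under cost sharing, is in \cite{GMW}.

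Approximately truthful equilibrium selection without payments is possible in certain large games \cite{KPRU,RR14}, with an error governed by the influence of a single agent. Computational gaps between truthful and unrestricted algorithms are known for welfare maximization \cite{PSS,DV16}. Result iii) imposes no welfare objective, since any equilibrium is acceptable. Without incentive constraints even the exact problem lies in $\mathsf{CLS}$, for which it is complete \cite{FGHS,APY}. Result iv) combines proximal descent with the resampling technique of \cite{HL10,BH11,HKM11}.

\subsubsection*{Notation}
$M_S$ is the principal submatrix of $M$ indexed by $S$, $M_{S,E}$ is the submatrix with rows $S$ and columns $E$, and $\det M_\emptyset=1$. A matrix is $P$ (resp., $P_0$) if its principal minors are positive (resp., nonnegative). The graph of $M$ has an arc $i\to j$ when $i\ne j$ and $M_{ij}\neq0$. We write $e_i$ for the unit vectors and $\bs 1_K$ for the indicator vector of $K$. ``Almost every'' (a.e.) means outside a Lebesgue null set.

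\section{Mathematical problem setup}\label{sec:setup}
Each agent $i\in\mc I\coloneqq\{1,\dots,N\}$ chooses $x_i$ in a compact convex set $\mc X_i\subseteq\R^{n_i}$. The joint decision must lie in $\Omega\coloneqq\{\bs x\in\prod_i\mc X_i\mid A\bs x\le b\}$, assumed nonempty. The costs are
\[
J_i(\bs x)=g_i(x_i)+x_i^\top\textstyle\sum_{j\ne i}C_{ij}x_j,
\]
where $g_i(y)=\tfrac12y^\top Q_iy+q_i^\top y$. The set $\Omega$ and the block matrix $C=[C_{ij}]$, with $C_{ii}=0$, are public. The function $g_i$ is the private \emph{type} of agent $i$. It ranges over the set $\mc G_i$ of all quadratics with $Q_i\succ0$, parametrized by $(Q_i,q_i)$. Additive constants in $g_i$ play no role, and we add them freely.

For a profile $g\in\mc G\coloneqq\prod_i\mc G_i$, the pseudo-gradient is
\[
G(\bs x)=Q\bs x+q,\qquad Q\coloneqq\mathrm{diag}(Q_1,\dots,Q_N)+C,
\]
where $q$ stacks the $q_i$. It need not be monotone.

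\begin{definition}
A point $\bs x\in\Omega$ is an $\varepsilon$-variational generalized Nash equilibrium ($\varepsilon$-v-GNE) for $g$ if $G(\bs x)^\top(\bs x-\bs y)\le\varepsilon$ for all $\bs y\in\Omega$. It is a v-GNE if this holds with $\varepsilon=0$. \QEDB
\end{definition}

At an $\varepsilon$-v-GNE no agent gains more than $\varepsilon$ from a feasible unilateral deviation. Without shared constraints, the v-GNE are exactly the Nash equilibria. The next condition is used everywhere except in \S\ref{sec:asym}.

\begin{assumption}\label{ass:sym}
$C=C^\top$. \QEDB
\end{assumption}

Under Assumption~\ref{ass:sym}, $G$ is the gradient of the potential
\[
\theta_g(\bs x)\coloneqq\textstyle\sum_i g_i(x_i)+\tfrac12\bs x^\top C\bs x.
\]
The v-GNE form the set $\Theta^{\mathrm s}(g)$ of its stationary points on $\Omega$, which contains $\Theta(g)\coloneqq\argmin_\Omega\theta_g$.

\section{Incentive schemes as mechanisms}\label{sec:mech}
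\subsection{Honest agents}
We first record the standard descent estimate for the incentives of \cite{FSG21} with zero gradient step. In quantitative statements, $B\ge1$ bounds $\|Q\|$ and $\|q\|$ for the profiles considered, as well as $\|\bs x\|$ on $\Omega$. In particular $|\theta_g|,|g_i|\le2B^3$.

\begin{proposition}\label{prop:descent}
Let Assumption~\ref{ass:sym} hold, $\varepsilon\in(0,1]$ and $\eta\coloneqq\varepsilon^2/(24B^3)$. For $\bs z\in\Omega$, the game with costs $J_i+B\|x_i-z_i\|^2$ has a unique v-GNE $\bs z^+$. If $\bs z$ is not an $\varepsilon$-v-GNE for $g$, then $\theta_g(\bs z^+)\le\theta_g(\bs z)-\eta$. \QEDB
\end{proposition}
\begin{proof}
The point $\bs z^+$ minimizes the strongly convex function $\theta_g+B\|\cdot-\bs z\|^2$ on $\Omega$. Take $\bs y\in\Omega$ with $G(\bs z)^\top(\bs z-\bs y)>\varepsilon$. At $\bs z+\lambda(\bs y-\bs z)$ this function is at most $\theta_g(\bs z)-\lambda\varepsilon+6B^3\lambda^2$. Choose $\lambda=\varepsilon/(12B^3)$.
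\end{proof}

Let $\mc D_g(\bs z)$ be the first $\varepsilon$-v-GNE in the sequence $\bs z,\bs z^+,\bs z^{++},\dots$. It is reached within $4B^3/\eta$ incentive rounds.

\subsection{Strategic agents}
A \emph{mechanism} assigns to each reported profile $g$ a binding decision $\bs x(g)\in\Omega$ and payments $p_i(g)\in\R$. Agent $i$ minimizes its true cost plus its payment. Since the interaction term does not depend on the true type, we merge it with the payment into the \emph{charge}
\[
\pi_i(g)\coloneqq p_i(g)+x_i(g)^\top\textstyle\sum_{j\ne i}C_{ij}x_j(g).
\]
Choosing payments is equivalent to choosing charges.

\begin{definition}\label{def:truth}
A mechanism is \emph{truthful} if, for all $i$, $g$ and $g'=(g_i',g_{-i})$,
\begin{equation}\label{eq:ic}
g_i(x_i(g))+\pi_i(g)\le g_i(x_i(g'))+\pi_i(g').
\end{equation}
An \emph{equilibrium mechanism} is a deterministic mechanism on $\mc G$ such that $\bs x(g)$ is a v-GNE for every $g$.

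A randomized mechanism is \emph{$\varepsilon$-truthful in expectation} if \eqref{eq:ic} holds up to $\varepsilon$ after averaging over its own randomness. It is \emph{$\varepsilon$-Bayesian truthful} if this holds after also averaging $g_{-i}$ over a given prior. \QEDB
\end{definition}

This covers iterative schemes. If a deterministic scheme has a limit decision and finite total payments, these define a mechanism. An agent can always imitate another type, so \eqref{eq:ic} is necessary for honest participation to be optimal whenever the others are honest. We assume no budget balance, continuity or measurability of equilibrium mechanisms.

Large proximal terms make a game strongly monotone. We use this fact in reverse: an agent can \emph{claim} to have such a term in its cost. The next lemma shows that the treatment of these steep types determines the treatment of all others. Its first step is the classical envelope argument of \cite{Holm}.

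\begin{lemma}\label{lem:menu}
Let $Y\subseteq\R^{n_i}$ be compact, $W:Y\to\R$ lower semicontinuous, and $L\ge0$. Let $y:\mc G_i\to Y$ and $\pi:\mc G_i\to\R$ satisfy
\[
h(y(h))+\pi(h)\le h(y(h'))+\pi(h')\quad\forall h,h'\in\mc G_i.
\]
If $y(h)\in\argmin_Y(h+W)$ for a.e.\ $h$ with $\nabla^2h\succ LI$, then the same holds for every $h\in\mc G_i$. \QEDB
\end{lemma}
\begin{proof}
Define $V(h)\coloneqq\min_Y(h+W)$ and
\[
U(h)\coloneqq h(y(h))+\pi(h)=\min_{h'}\,[h(y(h'))+\pi(h')].
\]
Both are concave and Lipschitz in the coefficients of $h$. Evaluation at $y(h)$ is a supergradient of $U$ at $h$, and it is one of $V$ whenever $y(h)$ minimizes $h+W$. Hence $\nabla(U-V)=0$ a.e.\ on the open convex set $\{\nabla^2h\succ LI\}$, and $U-V$ equals a constant $\kappa$ there. Adding a constant to $h$ leaves $U-V$ unchanged.

Fix any $h\in\mc G_i$ and put $\bar y=y(h)$. For $c>L$ let $h_c=\tfrac c2\|\cdot-\bar y\|^2$. Then
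\[
\pi(h)=h_c(\bar y)+\pi(h)\ge U(h_c)=V(h_c)+\kappa.
\]
By compactness and lower semicontinuity, $V(h_c)\to W(\bar y)$ as $c\to\infty$. Thus $\pi(h)\ge W(\bar y)+\kappa$.

Next let $y^\star$ minimize $h+W$, and set $\tilde h=h+\tfrac c2\|\cdot-y^\star\|^2$ with $c>L$. Since $h\le\tilde h$ and $V(\tilde h)=V(h)$,
\[
h(\bar y)+W(\bar y)+\kappa\le U(h)\le U(\tilde h)=V(h)+\kappa,
\]
so $\bar y$ is a minimizer.
\end{proof}

\section{Main results}\label{sec:main}
\subsection{Symmetric interactions}
We start by showing that truthfulness turns a first-order condition into global optimality.

\begin{theorem}\label{th:rigid}
Let Assumption~\ref{ass:sym} hold.
\begin{enumerate}
\item[i)] Every truthful equilibrium mechanism satisfies $\Theta(g)=\{\bs x(g)\}$ for a.e.\ $g\in\mc G$.
\item[ii)] Every selection $\bs x(g)\in\Theta(g)$ is the decision of a truthful equilibrium mechanism. \QEDB
\end{enumerate}
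\end{theorem}
\begin{proof}
i) The concave function $g\mapsto\min_\Omega\theta_g$ is differentiable a.e., and each minimizer is a supergradient with respect to $q$. So $\Theta(g)$ is a single point $\bs x^\star(g)$ for a.e.\ $g$. Put $L=\|C\|$ and, for $F\subseteq\mc I$,
\[
\mc G^F\coloneqq\{g\in\mc G\mid Q_j\succ LI\text{ for all }j\notin F\}.
\]
We prove by induction on $|F|$ that $\bs x=\bs x^\star$ a.e.\ on $\mc G^F$. The case $F=\mc I$ is the claim.

Let $i\in F$. For fixed $g_{-i}$, define on the projection $Y$ of $\Omega$ onto the $i$-th block the lower semicontinuous function
\[
W(y)\coloneqq\min\{\theta_g(\bs z)-g_i(z_i)\mid\bs z\in\Omega,\ z_i=y\}.
\]
It does not depend on $g_i$, and the minimizers of $g_i+W$ are the $i$-th blocks of the points of $\Theta(g)$. By the induction hypothesis for $F\setminus\{i\}$ and Fubini's theorem, the hypothesis of Lemma~\ref{lem:menu} holds for a.e.\ $g_{-i}$ allowed in $\mc G^F$. For such $g_{-i}$ and every $g_i$, the block $x_i(g)$ minimizes $g_i+W$. Consequently, for a.e.\ $g\in\mc G^F$,
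\[
x_i(g)=x_i^\star(g)\quad\text{for all }i\in F.
\]
This is also true, vacuously, in the base case $F=\emptyset$.

For such $g$, both $\bs x(g)$ and $\bs x^\star(g)$ are stationary for $\theta_g$ on the convex set $\{\bs z\in\Omega\mid z_i=x_i^\star(g),\ i\in F\}$. On this set $\theta_g$ is strongly convex, because $Q_j\succ\|C\|I$ for $j\notin F$. The two points therefore coincide.

ii) Use the Groves charges $\pi_i(g)=\theta_g(\bs x(g))-g_i(x_i(g))$. Then \eqref{eq:ic} reads $\theta_g(\bs x(g))\le\theta_g(\bs x(g'))$.
\end{proof}

\begin{remark}
The proof applies unchanged to any compact convex $\Omega$, and with $\tfrac12\bs x^\top C\bs x$ replaced by any public function with $L$-Lipschitz gradient. \QEDB
\end{remark}

\subsection{Arbitrary interactions}\label{sec:asym}
We now drop Assumption~\ref{ass:sym}, and take $n_i=1$ and $\Omega=[0,1]^N$. Call $C_S$ \emph{symmetrizable} if there are weights $d_i>0$ with $d_iC_{ij}=d_jC_{ji}$ for all $i,j\in S$.

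\begin{theorem}\label{th:dich}
Let $n_i=1$ for all $i$ and $\Omega=[0,1]^N$. A truthful equilibrium mechanism exists if and only if, for each strongly connected component $S$ of the graph of $C$, the matrix $C_S$ is $P_0$ or symmetrizable. \QEDB
\end{theorem}

We use two standard facts \cite{FP03}. First, an affine variational inequality on a box with a $P$-matrix has a unique solution, which is continuous and piecewise affine in the constant term. Second, for diagonal $\Delta$,
\begin{equation}\label{eq:det}
\det(M+\Delta)=\textstyle\sum_S\det M_S\prod_{j\notin S}\Delta_{jj}.
\end{equation}
In particular, a $P_0$-matrix plus a positive diagonal is $P$.

A truthful equilibrium mechanism for $C$ also induces one for each $C_S$. Indeed, fixing $q_j>\|C\|_\infty$ for $j\notin S$ forces $x_j=0$ at every equilibrium.

Suppose that $g_{-i}$ is such that $Q_{\mc I\setminus\{i\}}$ is $P$. Let $\bs\xi^i(y)$ be the point with $x_i=y$ at which all other agents are in equilibrium, and set
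\[
W_i(y)\coloneqq\int_0^y(C\bs\xi^i(s))_i\,ds,\qquad\Psi_i\coloneqq g_i+W_i.
\]
Then $\Psi_i'(y)=G_i(\bs\xi^i(y))$. The equilibria are exactly the points $\bs\xi^i(y)$ with $y$ stationary for $\Psi_i$ on $[0,1]$.

\begin{lemma}\label{lem:curve}
If $Q_{\mc I\setminus\{i\}}$ is $P$, every truthful equilibrium mechanism returns $\bs x(g)=\bs\xi^i(y)$ for some $y\in\argmin_{[0,1]}\Psi_i$. \QEDB
\end{lemma}
\begin{proof}
The function $W_i'$ is Lipschitz, with a constant $L$ independent of $g_i$. If $Q_i>L$ then $\Psi_i$ is convex, so its stationary point $x_i(g)$ minimizes it. Apply Lemma~\ref{lem:menu}.
\end{proof}

Each agent thus dictates its own rule for choosing among equilibria. To compare these rules we need a profile with several equilibria at which Lemma~\ref{lem:curve} applies to all agents. Call $S\subseteq\mc I$ \emph{critical} if, for some positive diagonal entries, $Q_S$ is singular and all its proper principal minors are positive.

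\begin{lemma}\label{lem:crit}
Suppose that $C$ is not $P_0$, has a strongly connected graph, and admits a truthful equilibrium mechanism. Then $\mc I$ is critical. \QEDB
\end{lemma}
\begin{proof}
There is a largest $\lambda>0$ for which $C+\lambda I$ is not $P$. That matrix is $P_0$, and a minimal singular principal submatrix of it gives a critical set. It remains to enlarge any critical $S\ne\mc I$.

\emph{Adding a path.} Take a shortest path $S\to j_1\to\dots\to j_r\to S$ with $r\ge1$ and $E\coloneqq\{j_1,\dots,j_r\}$ disjoint from $S$. Put $Z=S\cup E$. By minimality, the only nonzero column of $C_{S,E}$ is $\alpha\coloneqq C_{S,j_1}$, the only nonzero row of $C_{E,S}$ is $\beta^\top\coloneqq C_{j_r,S}$, and there is no arc $j_a\to j_{a'}$ with $a'>a+1$.

By criticality, $\mathrm{adj}\,Q_S=vw^\top$, where $Q_Sv=0$, $w^\top Q_S=0$ and $v_jw_j>0$ for all $j\in S$. Any $v'$ near $v$ is the null vector for the nearby diagonal $Q_j=-(C_Sv')_j/v'_j$, which also witnesses criticality. We can thus arrange $\beta^\top v\ne0$. A second, smaller perturbation, applied to $w$, gives $w^\top\alpha\ne0$ as well.

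Set $Q_j=\lambda$ for $j\in E$, with $\lambda$ large. If $S'\subsetneq S$ and $E'\subseteq E$, then
\[
\det Q_{S'\cup E'}=\lambda^{|E'|}(\det Q_{S'}+o(1))>0.
\]
Let $\omega_{E'}$ be the $(j_1,j_r)$ entry of $Q_{E'}^{-1}$, or zero if $E'$ misses one of these indices. Taking a Schur complement gives
\begin{equation}\label{eq:schur}
\det Q_{S\cup E'}=\det Q_{E'}\,\det(Q_S-\omega_{E'}\alpha\beta^\top),
\end{equation}
and the last factor equals $-\omega_{E'}(\beta^\top v)(w^\top\alpha)$. Expand $Q_{E'}^{-1}$ in a Neumann series. For $E'\ne E$ there is no walk from $j_1$ to $j_r$ within $E'$, so $\omega_{E'}=0$. Within $E$ the shortest such walk is unique, so $\omega_E\ne0$ for large $\lambda$. Hence all proper principal minors of $Q_Z$ are nonnegative, and $\det Q_Z\ne0$.

\emph{The determinant is negative.} Suppose $\det Q_Z>0$, and consider the game restricted to $Z$ with $q=-Q_Z\bar{\bs x}$, where $\bar{\bs x}$ is the centre of the box. Any equilibrium $\bs x$ satisfies $Q_Z(\bs x-\bar{\bs x})=-\Delta(\bs x-\bar{\bs x})$ for some nonnegative diagonal $\Delta$. By \eqref{eq:det}, $\det(Q_Z+\Delta)>0$, so $\bs x=\bar{\bs x}$. The equilibrium correspondence has a closed graph. For all nearby data, every equilibrium is therefore interior and equal to $-Q_Z^{-1}q$.

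Now lower one diagonal entry in $S$ slightly, so that $\det Q_S<0$. By \eqref{eq:schur}, $\det Q_{Z\setminus\{j_1\}}<0$, and so $(Q_Z^{-1})_{j_1j_1}<0$. Locally, $x_{j_1}$ is then strictly increasing in $q_{j_1}$. But adding two instances of \eqref{eq:ic} shows that $x_{j_1}$ is nonincreasing in $q_{j_1}$, a contradiction.

Hence $\det Q_Z<0$, and $Q_Z+\lambda'I$ is singular for some $\lambda'>0$. Its proper principal minors are positive by \eqref{eq:det}, so $Z$ is critical.
\end{proof}

We can now prove Theorem~\ref{th:dich}.

\begin{proof}
\emph{Sufficiency.} Order the components so that the costs in each depend only on its own and earlier decisions, and process them in this order. Earlier decisions add to the cost of agent $i$ a linear term that its report cannot affect, and we include this term in its charge.

If $C_S$ is symmetrizable, apply Theorem~\ref{th:rigid}.ii) to the costs $d_iJ_i$ and divide the charges by $d_i$. If $C_S$ is $P_0$, return the unique equilibrium and charge $W_i(x_i)$. Any minimizer of $\Psi_i$ yields an equilibrium, so $x_i(g)$ minimizes $g_i+W_i$, which gives \eqref{eq:ic}.

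\emph{Necessity.} By restriction, assume that the graph is strongly connected and that $C$ is not $P_0$. Take the diagonal given by Lemma~\ref{lem:crit}, with $\mathrm{adj}\,Q=vw^\top$ and $v_jw_j>0$. A reflection $x_j\mapsto1-x_j$ changes the signs of row and column $j$ of $C$ and relabels the types agent by agent. It affects neither symmetrizability nor the existence of a truthful equilibrium mechanism. We may thus assume $v,w>0$.

Lower all diagonal entries slightly. Then $\det Q<0$, all proper principal minors are positive, and $R\coloneqq-Q^{-1}$ has positive entries. By Jacobi's identity, for $i\ne j$,
\begin{equation}\label{eq:jac}
R_{ii}R_{jj}-R_{ij}R_{ji}=\det Q_{\mc I\setminus\{i,j\}}/\det Q<0.
\end{equation}
Fix $k\ne l$ and small $s,t>0$. Let $x^0_k=s$, $x^0_l=1-t$, and $x^0_j=\tfrac12$ otherwise. Choose $q=-Q\bs x^0$, and define
\[
\bs x^-=\bs x^0-\frac{s}{R_{kk}}Re_k,\qquad
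\bs x^+=\bs x^0+\frac{t}{R_{ll}}Re_l.
\]

We compute $\Psi_i$ for each $i$. At the point $\bs x^0-R(fe_i+\mu e_k)$ we have $G=fe_i+\mu e_k$. For $i\ne k$, move $(f,\mu)$ along the two segments
\[
(0,0)\ \to\ (s/R_{ki},0)\ \to\ (0,s/R_{kk}).
\]
On the first, $x_k$ decreases to $0$. On the second, $x_k=0$ and $G_k=\mu\ge0$. All other coordinates stay interior. The path therefore lies on the curve $\bs\xi^i$, and it ends at $\bs x^-$. By \eqref{eq:jac}, $x_i$ decreases strictly along it. For $i=k$ we use only the first segment, which already ends at $\bs x^-$.

In both cases the graph of $\Psi_i'=f$ over $[x_i^-,x_i^0]$ bounds a triangle of base $sR_{ik}/R_{kk}$ and height $s/R_{ki}$. The argument towards $\bs x^+$ is the same with the signs reversed. With $\varrho_{ij}\coloneqq R_{ij}/R_{ji}$, we obtain
\begin{equation}\label{eq:areas}
\begin{aligned}
\Psi_i(x_i^0)-\Psi_i(x_i^-)&=s^2\varrho_{ik}/(2R_{kk}),\\
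\Psi_i(x_i^0)-\Psi_i(x_i^+)&=t^2\varrho_{il}/(2R_{ll}).
\end{aligned}
\end{equation}

The points of the box with $G_j=0$ for all $j\ne i$ lie on the line $\bs x^0+\R\,Re_i$, and the two initial segments cover them. Thus, for $y\notin[x_i^-,x_i^+]$, some agent other than $i$ is at a bound in $\bs\xi^i(y)$. On each affine piece there, let $F\ne\mc I$ consist of $i$ and the interior agents. Then $\Psi_i''=\det Q_F/\det Q_{F\setminus\{i\}}>0$. It follows that $x_i^-$ and $x_i^+$ are the only local minimizers of $\Psi_i$.

Put $\chi=s^2R_{ll}/(t^2R_{kk})$. By Lemma~\ref{lem:curve} and \eqref{eq:areas},
\[
\bs x(g)=\begin{cases}\bs x^-&\text{if }\chi>\varrho_{il}/\varrho_{ik},\\
\bs x^+&\text{if }\chi<\varrho_{il}/\varrho_{ik}.\end{cases}
\]
This holds for every $i$, and $\chi$ can take any positive value. The threshold is therefore independent of $i$. Comparing with $i=k$ gives $\varrho_{il}=\varrho_{ik}\varrho_{kl}$, an identity that is trivial for $k=l$. Hence $\varrho_{ik}=\varrho_{i1}/\varrho_{k1}$ for all $i,k$. With $d_i=1/\varrho_{i1}$, the matrix $\mathrm{diag}(d)R$ is symmetric. So are $\mathrm{diag}(d)Q$ and $\mathrm{diag}(d)C$.
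\end{proof}

\subsection{The complexity of approximate truthfulness}
Theorem~\ref{th:rigid} concerns exact, deterministic mechanisms, and so leaves room for an efficient approximate or randomized one. The next result excludes this, even when each type comes from a short public list.

\begin{theorem}\label{th:hard}
Consider games satisfying Assumption~\ref{ass:sym} with $n_i=1$, $\Omega=[0,1]^N$, rational data, and a finite list of types for each agent. Suppose that a randomized algorithm, given $C$, the lists, $\varepsilon>0$ and a reported profile,
\begin{enumerate}
\item[i)] runs in time polynomial in the input size, $B$ and $1/\varepsilon$;
\item[ii)] always returns an $\varepsilon$-v-GNE for the reported profile;
\item[iii)] is $\varepsilon$-truthful in expectation on the lists for some payments, which it need not compute.
\end{enumerate}
Then $\mathsf{NP}=\mathsf{RP}$. \QEDB
\end{theorem}

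By \cite{VV86}, $\mathsf{NP}=\mathsf{RP}$ if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every uniquely satisfiable 3-CNF formula. Given such a formula with $k\ge2$ clauses, create a vertex for each clause and each assignment of its variables that satisfies it, and join inconsistent pairs. The resulting graph has exactly one independent set $K$ of size at least $k$. Moreover $|K|=k$, and every other vertex has a neighbour in $K$. It suffices to find $K$.

Let $H$ be the $m\times m$ adjacency matrix, and set
\begin{gather*}
c=4m,\quad M=c^2,\quad D=20m^2M,\quad\mu=1/(k-\tfrac12),\\
\gamma=1/(32m^2DM),\quad\nu=\gamma/(4M),\quad\varepsilon=\gamma^4.
\end{gather*}
Each vertex $j$ has two agents, with decisions $u_j$ and $z_j$. Write $\sigma=\sum_ju_j$ and $\varphi_j=u_j-D(H\bs u)_j$. The pseudo-gradient is
\begin{align*}
G_{u_j}&=u_j+c(H\bs u)_j-\mu\sigma+\gamma\big(D(H\bs z)_j-z_j\big),\\
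G_{z_j}&=\gamma\big(h_j'(z_j)-\varphi_j\big).
\end{align*}
The interactions are symmetric, and those among the $u_j$ are modelled on the Motzkin--Straus program \cite{MS65}. Agent $u_j$ has a single type, of curvature $1-\mu>0$. Agent $z_j$ has type $\gamma h_j$, where $h_j$ is one of
\begin{align*}
a_r(y)&=\tfrac c2(y-r/M)^2,&&r=0,\dots,M,\\
f_r(y)&=(ry+y^2/2)/M,&&r=1,\dots,M+1.
\end{align*}
We call these types \emph{anchored} and \emph{flat}. The construction does not use $K$, and both $B$ and $1/\varepsilon$ are polynomial in $m$.

Given an $\varepsilon$-v-GNE, we \emph{round} it by moving each coordinate within $\gamma^2$ of a bound to that bound. Before rounding, $x_i>\gamma^2$ implies $G_i\le\gamma^2$, and $x_i<1-\gamma^2$ implies $G_i\ge-\gamma^2$. Since $\gamma^2(1+\|Q\|_\infty)\le6m^2\gamma^2\le\nu$, the rounded point satisfies
\begin{equation}\label{eq:kkt}
x_i>0\Rightarrow G_i\le\nu,\qquad x_i<1\Rightarrow G_i\ge-\nu.
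\end{equation}
For an agent of type $f_r$, this gives
\begin{equation}\label{eq:flat}
\varphi_j<(r-\tfrac14)/M\ \Rightarrow\ z_j=0,
\end{equation}
and for an agent of type $a_r$,
\begin{equation}\label{eq:anch}
c(z_j-\tfrac rM)\ge\min\{\varphi_j-\tfrac1{4M},\ c(1-\tfrac rM)\}.
\end{equation}
Call a point \emph{active} if $\bs u=\bs 1_K$, and \emph{idle} if $\sigma\le8m^2\gamma$. At an active point $\varphi_j=1$ for $j\in K$. At an idle point $|\varphi_j|\le D\sigma\le1/(4M)$ for all $j$.

\begin{lemma}\label{lem:phases}
Let $h_j$ be flat for all $j\notin K$. Every point satisfying \eqref{eq:kkt} is active or idle. If also $h_j\in\{a_1,\dots,a_M\}$ for all $j\in K$, then it is active. \QEDB
\end{lemma}
\begin{proof}
Put $\vartheta=\mu\sigma+2\gamma$. If $u_j>0$, then $u_j+c(H\bs u)_j\le\vartheta$. So $u_l=0$ at every neighbour $l$ of the set $S\coloneqq\{j\mid u_j>\vartheta/c\}$. In particular $S$ is independent, and $\sigma\le(|S|+\tfrac14)\vartheta$.

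If $|S|<k$, then $\sigma\le(k-\tfrac34)(\mu\sigma+2\gamma)$. This gives $\sigma/(4k-2)\le2k\gamma$, and the point is idle.

Otherwise $S=K$. For $j\notin K$ we then have $u_j=0$ and $\varphi_j\le0$, so $z_j=0$ by \eqref{eq:flat}. For $j\in K$, \eqref{eq:kkt} now gives $u_j\ge\min\{1,\mu\sigma-\nu\}$. Either the point is active, or $\sigma\ge k(\mu\sigma-\nu)$. In the latter case $\sigma\le2k^2\nu$, and the point is idle.

For the second claim, suppose the point is idle. By \eqref{eq:flat} and \eqref{eq:anch}, $z_j=0$ for $j\notin K$ and $z_j\ge1/(2M)$ for $j\in K$. Each $j\notin K$ has a neighbour in $K$, so
\[
G_{u_j}\ge-8m^2\gamma+\gamma D/(2M)>\nu,
\]
and $u_j=0$. Therefore
\[
\textstyle\sum_{j\in K}G_{u_j}=(1-k\mu)\sigma-\gamma\sum_{j\in K}z_j<-k\nu.
\]
Since all $u_j<1$, this contradicts \eqref{eq:kkt}.
\end{proof}

Anchoring the agents of $K$ thus forces an active output, but this requires knowing $K$. To prove Theorem~\ref{th:hard}, we show that truthfulness keeps the output active, with good probability, as the anchors are removed one by one.

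\begin{proof}
Enumerate $K$. For $n=0,\dots,k$, draw the types independently as follows. Each $h_j$ with $j\notin K$, or with $j$ among the first $n$ elements of $K$, is uniform on $\{f_1,\dots,f_M\}$. The remaining ones are uniform on $\{a_1,\dots,a_M\}$. Let $\Pi_n$ be the probability that the rounded output is active. Lemma~\ref{lem:phases} gives $\Pi_0=1$. We claim that
\begin{equation}\label{eq:hybrid}
\Pi_n\ge\Pi_{n-1}-2/c.
\end{equation}

Let $j$ be the $n$-th element of $K$. The other types have the same law in the two experiments. Let $\E_h$ denote expectation over these types and the algorithm when agent $z_j$ reports $\gamma h$. Let $\alpha(h)$ be the corresponding probability of an active rounded output, and $y$ the unrounded decision of that agent. Then $\Pi_{n-1}$ and $\Pi_n$ are the averages of $\alpha(a_r)$ and $\alpha(f_r)$ over $r=1,\dots,M$.

By \eqref{eq:anch} and $c\gamma^2\le1/(2M)$,
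\[
c\,\E_{a_r}[y-\tfrac rM]\ge
\begin{cases}\alpha(a_r)-1/M,&r\le M-c,\\-1/M,&r>M-c.\end{cases}
\]
By \eqref{eq:flat}, $\E_{f_r}[y]\le\alpha(f_r)+\gamma^2$. Since $\varphi_j\le1$, we also have $y\le\gamma^2$ under $f_{M+1}$.

With $U(h)\coloneqq\E_h[h(y)+\pi_{z_j}/\gamma]$, approximate truthfulness yields
\[
U(h')-U(h)\le\E_h[h'(y)-h(y)]+\gamma^3.
\]
As in the cyclic monotonicity test of \cite{Rochet}, we sum this inequality over the $2M+2$ steps of the cycle
\[
a_0\to\dots\to a_M\to f_1\to\dots\to f_{M+1}\to a_0.
\]
We have $a_{r+1}(y)-a_r(y)=-\frac cM(y-\frac rM)+\frac c{2M^2}$. The expectations for the first $M$ steps therefore add up to at most
\[
-\Pi_{n-1}+\tfrac1c+\tfrac1M+\tfrac1{2c}.
\]
The step $a_M\to f_1$ contributes at most $3/(2M)$. Since $f_{r+1}(y)-f_r(y)=y/M$, the next $M$ steps contribute at most $\Pi_n+\gamma^2$. The last step contributes at most $c\gamma^4/2$. Hence
\[
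\Pi_{n-1}-\Pi_n\le\tfrac3{2c}+\tfrac5{2M}+\gamma^2+\tfrac c2\gamma^4+(2M+2)\gamma^3,
\]
which is at most $2/c$ because $c\ge8$. This proves \eqref{eq:hybrid}.

It follows that $\Pi_k\ge1-2k/c\ge1/2$. In the last experiment all $h_j$ are uniform on $\{f_1,\dots,f_M\}$, so it can be run without knowing $K$. Its rounded output reveals $K$ with probability at least $1/2$.
\end{proof}

\begin{remark}
On $[0,1]^N$, a point where no agent gains more than $\delta$ by deviating is an $\varepsilon$-v-GNE with $\varepsilon=N\max\{2\delta,\sqrt{2B\delta}\}$. Theorem~\ref{th:hard} thus also holds for the usual notion of approximate Nash equilibrium. \QEDB
\end{remark}

\subsection{A two-layer procedure for known priors}
Suppose now that the types are independent, with known finitely supported laws $\rho_i$ whose atoms have mass at least $\underline\rho>0$. Reports are restricted to the supports. A \emph{rule} $\mc R$ maps each profile to a random point of $\Omega$. We use the following \emph{resampling} of a rule, which is due to \cite{BH11,HKM11} and builds on \cite{HL10}.

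For types $h,h'$ of agent $i$, let
\[
w_i(h,h')\coloneqq\E\,[h(\mc R_i(h',g_{-i}))],
\]
with $g_{-i}$ drawn from the prior, and let $\hat w_i$ be a sample average estimating it. Compute a coupling $\kappa_i$ of $\rho_i$ with itself that minimizes $\sum\kappa_i\hat w_i$. Linear programming duality provides prices $\lambda_i$ such that
\begin{equation}\label{eq:dual}
\kappa_i(h,h')>0\ \Rightarrow\ h'\in\argmin\,[\hat w_i(h,\cdot)+\lambda_i(\cdot)].
\end{equation}
On the report $g$, the resampled rule draws independent surrogates $g_i'\sim\kappa_i(\cdot\mid g_i)$, returns $\mc R(g')$, and charges $\lambda_i(g_i')$.

Resampling restores truthfulness but may spoil the equilibrium, while the incentive rounds $\mc D$ do the opposite. Up to sampling error, neither increases the expected potential. Algorithm~\ref{alg} therefore alternates them, with the coordinator simulating the incentive rounds for the surrogate types.

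\begin{algorithm}[t]
\caption{Descent with type resampling}\label{alg}
\DontPrintSemicolon
\textbf{Initialization:} Let $\mc R^0$ be a constant rule with zero charges\;
\textbf{Iteration ($t=0,\dots,T-1$), before any report:}\;
\quad Let $\mc R^{t+1}$ be the resampling of $g\mapsto\mc D_g(\mc R^t(g))$\;
\textbf{On the report $g$:}\;
\quad Draw $t$ uniformly from $\{0,\dots,T-1\}$\;
\quad Return $\mc D_g(\mc R^t(g))$, with the charges of $\mc R^t$\;
\end{algorithm}

\begin{theorem}\label{th:bayes}
Let Assumption~\ref{ass:sym} hold, let the prior be as above, and let $\varepsilon\in(0,1]$. For suitable $T$ and sample sizes, Algorithm~\ref{alg} always returns an $\varepsilon$-v-GNE for the reported profile and is $\varepsilon$-Bayesian truthful. The numbers of samples and incentive rounds, and the number and dimensions of the linear programs, are polynomial in $N$, $B$, $1/\underline\rho$ and $1/\varepsilon$. \QEDB
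\end{theorem}
\begin{proof}
The output is an $\varepsilon$-v-GNE by the definition of $\mc D_g$. With $\eta$ as in Proposition~\ref{prop:descent}, set
\[
T=\lceil64B^6/(\varepsilon\eta\underline\rho)\rceil,\qquad
\zeta=\varepsilon\eta\underline\rho/(100NB^3).
\]
By Hoeffding's inequality and a union bound, polynomially many samples make all estimates $\zeta$-accurate with probability at least $1-\zeta$. One evaluation of $\mc R^{t+1}$ calls $\mc R^t$ once and $\mc D$ once, so the total effort is polynomial.

Fix a realization in which all estimates are accurate, and let $\Phi(\mc R)\coloneqq\E\,[\theta_g(\mc R(g))]$. The surrogate profile has the prior law, so resampling preserves the expectation of $\tfrac12\bs x^\top C\bs x$. It changes the expected own cost of agent $i$ to $\sum\kappa_iw_i$. As the identity coupling is feasible, this is an increase of at most $2\zeta$.

Let $\delta_t$ be the probability, under the prior, that $\mc R^t(g)$ is not an $\varepsilon$-v-GNE for $g$. Proposition~\ref{prop:descent} gives
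\[
\Phi(\mc R^{t+1})\le\Phi(\mc R^t)-\eta\delta_t+2N\zeta.
\]
Summing over $t$, we obtain
\[
\bar\delta\coloneqq\frac1T\sum_{t<T}\delta_t\le\frac{4B^3}{\eta T}+\frac{2N\zeta}{\eta}.
\]

By \eqref{eq:dual}, each $\mc R^t$ is $2\zeta$-Bayesian truthful. For any fixed report of agent $i$, the final application of $\mc D_g$ changes the decision with probability at most $\delta_t/\underline\rho$. When it does, the own cost changes by at most $4B^3$. The gain from a false report is thus at most $2\zeta+8B^3\bar\delta/\underline\rho$.

If some estimate is inaccurate, its error is still at most $4B^3$, and the same reasoning bounds the gain by $16B^3$. The estimates do not depend on the reports, so the expected gain is at most $2\zeta+8B^3\bar\delta/\underline\rho+16B^3\zeta\le\varepsilon$.
\end{proof}

For polyhedral $\Omega$, each incentive round is a convex quadratic program. With uniform priors on the lists, Theorem~\ref{th:bayes} therefore gives a fully polynomial scheme on the very instances of Theorem~\ref{th:hard}.

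\section{Illustrative examples}\label{sec:ex}
Take two agents on $[0,1]$, with $C_{12}=C_{21}=-4$ and $g_i(y)=y^2/2+y$. The origin is a strict equilibrium of potential $0$, whereas $\theta_g(1,1)=-1$. Started at the origin with exact pseudo-gradients, the scheme of \cite{FSG21} stays there for every admissible gain $c_t$ and step-size $\xi_t$, since the extended pseudo-gradient at the origin is $(1-c_t\xi_t)q>0$. The same holds on an open set of profiles. By Theorem~\ref{th:rigid}, no truthful equilibrium mechanism agrees with the scheme on that set, whatever payments are used.

Next take three agents on $[0,1]$, with all off-diagonal entries of $C$ equal to $-1$ except $C_{12}=-1-\delta$. For $\delta=0$ a truthful equilibrium mechanism exists. For any $\delta>0$, the matrix has negative $2\times2$ principal minors, and $C_{12}C_{23}C_{31}\ne C_{21}C_{32}C_{13}$. It is neither $P_0$ nor symmetrizable, so by Theorem~\ref{th:dich} no such mechanism exists. Yet honest best responses from the origin increase monotonically to an equilibrium.

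\section{Conclusion}
When agents may misreport strictly convex quadratic own costs, two features of the framework in \cite{FSG21} are forced on any deterministic truthful equilibrium scheme. With symmetric interactions, it must select the global minimizer of the potential almost everywhere. For scalar decisions in a box, weighted symmetry is necessary on every strongly connected block that is not $P_0$. In symmetric games, approximate truthfulness is intractable unless $\mathsf{NP}=\mathsf{RP}$, while its Bayesian version is tractable for independent finite priors.

Our characterizations use the privacy of the curvatures $Q_i$. We leave open the case in which only the $q_i$ are private, as well as the extension of Theorem~\ref{th:dich} to vector decisions and shared constraints.

\begin{thebibliography}{99}
\bibitem{FSG21} F. Fabiani, A. Simonetto, and P. J. Goulart, ``Learning equilibria with personalized incentives in a class of nonmonotone games,'' arXiv:2111.03854, 2021.
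\bibitem{FSG22} F. Fabiani, A. Simonetto, and P. J. Goulart, ``Personalized incentives as feedback design in generalized Nash equilibrium problems,'' arXiv:2203.12948, 2022.
\bibitem{MS96} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol. 14, 1996.
\bibitem{Blume} L. E. Blume, ``The statistical mechanics of strategic interaction,'' \emph{Games Econ. Behav.}, vol. 5, 1993.
\bibitem{HS99} J. Hofbauer and G. Sorger, ``Perfect foresight and equilibrium selection in symmetric potential games,'' \emph{J. Econ. Theory}, vol. 85, 1999.
\bibitem{Ui} T. Ui, ``Robust equilibria of potential games,'' \emph{Econometrica}, vol. 69, 2001.
\bibitem{Groves} T. Groves, ``Incentives in teams,'' \emph{Econometrica}, vol. 41, 1973.
\bibitem{TFL} T. Tanaka, F. Farokhi, and C. Langbort, ``Faithful implementations of distributed algorithms and control laws,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 4, 2017.
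\bibitem{Roberts} K. Roberts, ``The characterization of implementable choice rules,'' in \emph{Aggregation and Revelation of Preferences}. North-Holland, 1979.
\bibitem{JMM} P. Jehiel, M. Meyer-ter-Vehn, and B. Moldovanu, ``Ex-post implementation and preference aggregation via potentials,'' \emph{Econ. Theory}, vol. 37, 2008.
\bibitem{GMW} R. Gopalakrishnan, J. R. Marden, and A. Wierman, ``Potential games are necessary to ensure pure Nash equilibria in cost sharing games,'' arXiv:1402.3610, 2014.
\bibitem{KPRU} M. Kearns, M. Pai, A. Roth, and J. Ullman, ``Mechanism design in large games: Incentives and privacy,'' in \emph{Proc. ITCS}, 2014.
\bibitem{RR14} R. Rogers and A. Roth, ``Asymptotically truthful equilibrium selection in large congestion games,'' in \emph{Proc. EC}, 2014, arXiv:1311.2625.
\bibitem{PSS} C. Papadimitriou, M. Schapira, and Y. Singer, ``On the hardness of being truthful,'' in \emph{Proc. FOCS}, 2008.
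\bibitem{DV16} S. Dobzinski and J. Vondr\'ak, ``Impossibility results for truthful combinatorial auctions with submodular valuations,'' \emph{J. ACM}, vol. 63, 2016.
\bibitem{FGHS} J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, ``The complexity of computing KKT solutions of quadratic programs,'' in \emph{Proc. STOC}, 2024.
\bibitem{APY} I. Anagnostides, I. Panageas, and J. Yan, ``The complexity of Nash equilibrium in network congestion and coordination games,'' arXiv:2609.33225, 2026.
\bibitem{HL10} J. D. Hartline and B. Lucier, ``Bayesian algorithmic mechanism design,'' in \emph{Proc. STOC}, 2010.
\bibitem{BH11} X. Bei and Z. Huang, ``Bayesian incentive compatibility via fractional assignments,'' in \emph{Proc. SODA}, 2011.
\bibitem{HKM11} J. D. Hartline, R. Kleinberg, and A. Malekian, ``Bayesian incentive compatibility via matchings,'' in \emph{Proc. SODA}, 2011.
\bibitem{Holm} B. Holmstr\"om, ``Groves' scheme on restricted domains,'' \emph{Econometrica}, vol. 47, 1979.
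\bibitem{FP03} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{VV86} L. G. Valiant and V. V. Vazirani, ``NP is as easy as detecting unique solutions,'' \emph{Theor. Comput. Sci.}, vol. 47, 1986.
\bibitem{MS65} T. S. Motzkin and E. G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad. J. Math.}, vol. 17, 1965.
\bibitem{Rochet} J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{J. Math. Econ.}, vol. 16, 1987.
\end{thebibliography}
\end{document}
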